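# How Convex Must Alienation Be? Polarization and the Disappearing Middle Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crespo and Raventós-Pujol show that, with indivisible individuals, the Esteban–Ray axioms admit antagonism functions $\pi^\alpha f(d)$ with $\alpha>0$ and $f$ convex, and that convexity corrects some counter-intuitive rankings. We determine how far this correction can go. Our test is that, in a symmetric society, moving individuals from the center to the two extremes in equal numbers should raise polarization. On the real line every index in the family fails, and we compute its exact worst-case loss. When positions are integers, passing the test requires $f(x)\ge x^{\frac{\alpha}{2}\log_2x-\alpha\log_2\log_2x-O(1)}$, which excludes all polynomials. For every $\alpha>0$ we construct an index that satisfies the original axioms, passes the test on the integers, and attains this bound up to the $O(1)$ term.

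## Introduction

Esteban and Ray [4] (ER) measure polarization by adding up the antagonism between individuals. Antagonism grows with the size $\pi$ of one's own group (identification) and with the distance $d$ to the other person (alienation). Their axioms, as corrected by Kawada et al. [8], single out the antagonism functions $\pi^\alpha d$. Crespo and Raventós-Pujol [2] (CR) found that, when group sizes are integers, the factor $d$ can be replaced by a convex function $f(d)$. They also exhibit societies in which the middle class moves toward the extremes and the ER index falls, while the index with $f(d)=d^2$ rises. They close by asking for axioms that would exclude such rankings.

We study the most direct candidate. The third axiom of ER says that, in a symmetric society of three groups, moving individuals from the center to the two extremes raises polarization. Our Axiom 3\* asks for the same conclusion when other groups, which stay where they are, lie between the center and the extremes. We obtain three results for the family $\pi^\alpha f(d)$ with $\alpha>0$ and $f$ convex.

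First, we find exactly what convexity achieves on the real line. The *complete* disappearance of the middle class always raises polarization if and only if $f(2d)\ge 2^{1+\alpha}f(d)$ for all $d$. This excludes every ER index and admits $\pi d^2$. A *partial* disappearance, however, can lower every index in the family. For $\pi d^2$ it can remove almost half of measured polarization.

Second, we fix the positions of the groups, as on a survey scale. For $\alpha\le1$ we reduce Axiom 3\* to a single explicit inequality, which remains necessary for $\alpha>1$. Every ER index fails on the seven-point scale. The index $\pi d^2$ passes on the nine-point scale and fails on the eleven-point scale.

Third, and this is our main result, we determine the slowest growth of alienation that is compatible with Axiom 3\* on all integer scales. It is
$$
f(x)=x^{\frac{\alpha}{2}\log_2x-\alpha\log_2\log_2x+O(1)} .
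$$
We prove the lower bound and give a matching construction for every $\alpha>0$. Thus no polynomial is convex enough, although exponential growth is far more than is needed.

Some qualitative facts behind these results are known. Axiom 3\* is a narrow special case of the *increased spread* principle of Foster and Wolfson [6] and Wang and Tsui [9], which identification–alienation indices do not satisfy in general (see [5]). The ER index is also known to be discontinuous when a group splits into nearby subgroups [3, 4], and our worst cases on the real line exploit this. For a different measure, Aranda et al. [1] observe that a partial move toward an extreme can lower polarization when a complete move raises it, and they compute the tipping point for given distributions. Huremović and Ozkes [7] strengthen the third axiom in another direction, to three groups on a network, and obtain $\alpha=1$. To our knowledge, the exact thresholds and the growth rate proved here are new.

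Section 1 presents the model and the axiom. Section 2 treats the real line, and Section 3 treats fixed positions. Section 4 contains the lower bound and the new indices. Section 5 compares the alienation functions $d^r$ on finite scales.

## 1. The Model and an Extension of Axiom 3

### 1.1. Distributions and polarization indices

A *distribution* $(\boldsymbol\pi,\boldsymbol y)$ consists of finitely many groups, with integer sizes $\pi_i$ and distinct positions $y_i\in\mathbb R$. An *antagonism function* $\theta(\pi,d)$ is non-decreasing in each argument, continuous in $d$, zero at $d=0$, and positive when $\pi,d>0$. It induces the index
$$
P(\boldsymbol\pi,\boldsymbol y)=\sum_{i,j}\pi_i\pi_j\,\theta(\pi_i,|y_i-y_j|). \tag{1.1}
$$
We refer to an index by its antagonism function. The requirements used in [2] are the following, with all group sizes positive integers.

- **Condition H.** Multiplying all group sizes in two distributions by the same positive integer preserves their weak ranking.
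- **Axiom 1.** Given $p>1$ and $x>0$, there are $\epsilon>0$ and an integer $0<q_0<p$ such that $P((p,q,q),(0,y,z))<P((p,2q),(0,\frac{y+z}2))$ whenever $q\le q_0$ and $y\ne z$ lie within $\epsilon$ of $x$.
- **Axiom 2.** If $p>r$ and $y/2<x<x'<y$, then $P((p,q,r),(0,x,y))<P((p,q,r),(0,x',y))$.
- **Axiom 3.** If $x>0$ and $0<\Delta<q/2$ is an integer, then $P((p,q,p),(0,x,2x))<P((p+\Delta,q-2\Delta,p+\Delta),(0,x,2x))$.

An *alienation function* is a continuous, non-decreasing $f:\mathbb R_+\to\mathbb R_+$ that vanishes at $0$ and only there. The next theorem is the only result we import.

**Theorem 1.1** ([2, Theorem 2.1 and Propositions 3.1–3.2]). *An index (1.1) satisfies Condition H if and only if $\theta(\pi,d)=\pi^\alpha f(d)$ for some $\alpha\ge0$ and some alienation function $f$. In that case, Axiom 1 is equivalent to $\alpha>0$, and Axiom 2 is equivalent to the convexity of $f$.*

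### 1.2. Transfers out of the middle class

Fix $k\ge0$ and positions $0<d_1<\dots<d_k<t$. A *symmetric society* has

- a middle class of $q$ individuals at $0$;
- intermediate groups of $p_j\ge0$ individuals at each of $d_j$ and $-d_j$;
- extreme groups of $a\ge1$ individuals at each of $t$ and $-t$.

A *transfer* replaces $(a,q)$ by $(a+\Delta,q-2\Delta)$, where $1\le\Delta\le q/2$ is an integer. Its *share* $\sigma=2\Delta/q$ is the fraction of the middle class that moves. We write $P_0$ and $P_1$ for polarization before and after the transfer.

**Axiom 3\*.** Every transfer in a symmetric society satisfies $P_1>P_0$.

The case $k=0$ contains Axiom 3. We say that Axiom 3\* *holds on* $(d_1,\dots,d_k;t)$ if it holds for these positions and all group sizes.

Throughout, for $0\le y\le t$ we write
$$
s(y)=f(t+y)+f(t-y),\qquad \rho=\inf_{d>0}\frac{f(2d)}{f(d)} .
$$
If $f$ is convex, then $\rho\ge2$ because $f(0)=0$. Monotonicity then gives
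$$
s(y)\ge f(t+y)\ge f(2y)\ge\rho f(y)\ge 2f(y). \tag{1.2}
$$

## 2. The Effect of a Transfer on the Real Line

A transfer weakens the identification of those who remain at the center and strengthens that of the extreme groups. The worst possible balance between these effects depends on $f$ only through $\rho$. Define
$$
\kappa(\sigma)=(1-\sigma)^{1+\alpha}+\rho\,(\sigma/2)^{1+\alpha}.
$$

**Theorem 2.1.** *Let $\theta(\pi,d)=\pi^\alpha f(d)$ with $\alpha>0$ and $f$ convex, and let $\sigma\in(0,1]$ be rational. Every transfer of share $\sigma$ satisfies*
$$
P_1>\min\{1,\kappa(\sigma)\}\,P_0 .
$$
*If $\kappa(\sigma)<1$, the infimum of $P_1/P_0$ over all such transfers is $\kappa(\sigma)$.*

*Proof.* Let $W_0(y)=\sum_i\pi_i^{1+\alpha}f(|y-y_i|)$ be the total antagonism directed at position $y$ before the transfer, and let $W_1(y)$ be its value afterward. Both functions are even, and $P_0=\sum_j\pi_jW_0(y_j)$.

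A pair of equal groups at $\pm z$ contributes to $W_0(t)-W_0(0)$ a non-negative multiple of $s(z)-2f(z)$, which is non-negative by (1.2). The middle class contributes a positive amount. Hence $W_0(t)>W_0(0)$. Write $\pi'_j$ for the group sizes after the transfer. If $W_1\ge\lambda W_0$ on $[0,t]$ for some $\lambda>0$, then
$$
P_1\ge\lambda\sum_j\pi_j'W_0(y_j)=\lambda\big(P_0+2\Delta\,(W_0(t)-W_0(0))\big)>\lambda P_0. \tag{2.1}
$$

For $0\le y\le t$ we have $W_0(y)=q^{1+\alpha}f(y)+a^{1+\alpha}s(y)+B(y)$, where $B\ge0$ comes from the intermediate groups. Using $(a+\Delta)^{1+\alpha}\ge a^{1+\alpha}+\Delta^{1+\alpha}$ and (1.2),
$$
\begin{aligned}
W_1(y)&=(q-2\Delta)^{1+\alpha}f(y)+(a+\Delta)^{1+\alpha}s(y)+B(y)\\
&\ge\kappa(\sigma)\,q^{1+\alpha}f(y)+a^{1+\alpha}s(y)+B(y).
\end{aligned}
$$
So (2.1) applies with $\lambda=\min\{1,\kappa(\sigma)\}$, which proves the first claim.

For the second, fix $t$ and let $q\to\infty$ through values for which $\sigma q/2$ is an integer. Take $a=1$ and $k=\lceil q^{1+\alpha/2}\rceil$, with all $p_j=1$ and all $d_j\in(t-1/q,t)$. Both before and after the transfer, the antagonism felt by the intermediate groups is $O(k^2)$, and the antagonism among the groups at $0$ and $\pm t$ is $O(q^{2+\alpha})$. Both quantities are $o(kq^{1+\alpha})$. What remains is the antagonism of these three groups toward the $2k$ intermediate individuals. By the continuity of $f$,
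$$
\begin{aligned}
P_0&=2kq^{1+\alpha}\big(f(t)+o(1)\big),\\
P_1&=2kq^{1+\alpha}\big((1-\sigma)^{1+\alpha}f(t)+(\sigma/2)^{1+\alpha}f(2t)+o(1)\big).
\end{aligned}
$$
Therefore
$$
\frac{P_1}{P_0}\longrightarrow(1-\sigma)^{1+\alpha}+\frac{f(2t)}{f(t)}\Big(\frac\sigma2\Big)^{1+\alpha}. \tag{2.2}
$$
Taking the infimum over $t$ completes the proof. ∎

**Corollary 2.2.** *Let $\theta(\pi,d)=\pi^\alpha f(d)$ with $\alpha>0$ and $f$ convex.*

*(a) Every transfer of the entire middle class raises polarization if and only if $f(2d)\ge2^{1+\alpha}f(d)$ for all $d>0$. For $f(d)=d^r$, this means $r\ge1+\alpha$.*

*(b) The infimum of $P_1/P_0$ over all transfers is $\big(1+2(2/\rho)^{1/\alpha}\big)^{-\alpha}$.*

*Proof.* By Theorem 2.1, the property in (a) is equivalent to $\kappa(1)\ge1$. For (b), the convex function $\kappa$ is minimized where $\sigma/2=(2/\rho)^{1/\alpha}(1-\sigma)$. At that point $1-\sigma=(1+2(2/\rho)^{1/\alpha})^{-1}$ and $\kappa(\sigma)=(1-\sigma)^\alpha<1$. Since rational shares are dense, Theorem 2.1 gives the claim. ∎

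The worst ratio is $1/3$ for $\pi d$ and $1/2$ for $\pi d^2$. A larger $\rho$ brings it closer to $1$, but it never reaches $1$.

**Corollary 2.3.** *No index of the form (1.1) satisfies Condition H, Axiom 1 and Axiom 3\*.*

*Proof.* By Theorem 1.1, the first two requirements give $\theta=\pi^\alpha f(d)$ with $\alpha>0$. The derivation of (2.2) did not use convexity. For fixed $t$, its right-hand side is $1-(1+\alpha)\sigma+o(\sigma)$, which is below $1$ for small $\sigma>0$. ∎

**Example 2.4.** Neither Axiom 1 nor Condition H can be omitted from Corollary 2.3. Note first that the argument for (2.1) applies to any $\theta=\phi(\pi)f(d)$ with $f$ convex, if $\pi\phi(\pi)$ replaces $\pi^{1+\alpha}$ in $W_0$ and $W_1$.

- The Gini index $\theta=d$ satisfies Condition H and Axiom 2. It satisfies Axiom 3\* because $W_1(y)-W_0(y)=2\Delta(t-y)\ge0$.
- Let $\theta=\phi(\pi)d^2$ with $\phi(\pi)=2\pi/(\pi+1)$. The unit increments of $\pi\phi(\pi)$ lie in $[1,2)$, so $W_1(y)-W_0(y)\ge\Delta(s(y)-4y^2)\ge0$ and Axiom 3\* holds. Axiom 1 holds with $q_0=1$, because the gain from the merger tends to $2p(\phi(2)-\phi(1))x^2>0$ as $y,z\to x$.

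## 3. A Criterion for Fixed Positions

The societies in (2.2) contain many groups that are almost indistinguishable. One might therefore hope that the difficulty disappears when data come in a few well-separated categories. Whether it does is governed by one number.

Let $\alpha>0$, let $f$ be convex, and fix $(d_1,\dots,d_k;t)$. Put
$$
c_j=s(d_j)-2f(d_j),\qquad
\Lambda=2\alpha\sum_{j=1}^k\frac{f(d_j)}{f(t)}\left(\frac{2f(d_j)}{c_j}\right)^{1/\alpha}. \tag{3.1}
$$
By (1.2), $c_j\ge f(t-d_j)>0$. We also write $R=f(2t)/f(t)\ge2$.

**Theorem 3.1.** *Let $\theta(\pi,d)=\pi^\alpha f(d)$ with $\alpha>0$ and $f$ convex.*

*(a) If Axiom 3\* holds on $(d_1,\dots,d_k;t)$, then $\Lambda\le1$.*

*(b) If $\alpha\le1$, the converse is also true.*

*(c) For every $\alpha>0$, Axiom 3\* holds on $(d_1,\dots,d_k;t)$ whenever $\Lambda+2\alpha(2/R)^{1/\alpha}\le1$.*

The proof computes the marginal effect of a transfer and minimizes it over the size of each intermediate group separately.

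*Proof.* Up to terms that involve neither $a$ nor $q$,
$$
\begin{aligned}
\frac P2={}&(q^{1+\alpha}a+a^{1+\alpha}q)f(t)+a^{2+\alpha}f(2t)\\
&+\sum_j\Big[(q^{1+\alpha}p_j+p_j^{1+\alpha}q)f(d_j)+(a^{1+\alpha}p_j+p_j^{1+\alpha}a)s(d_j)\Big].
\end{aligned}
$$
Regard the sizes as non-negative real variables, and let $G=(\partial_a-2\partial_q)(P/2)$. This is the continuous function
$$
G=f(t)\,h(a,q)+\sum_j\big[c_jp_j^{1+\alpha}-(1+\alpha)b_jp_j\big],
$$
where $b_j=2f(d_j)q^\alpha-s(d_j)a^\alpha$ and
$$
h(a,q)=q^{1+\alpha}+(1+\alpha)(a^\alpha q-2aq^\alpha)+\big((2+\alpha)R-2\big)a^{1+\alpha}.
$$
For $c>0$ and $b\in\mathbb R$, with $b_+=\max\{b,0\}$, elementary calculus gives
$$
\min_{p\ge0}\big[cp^{1+\alpha}-(1+\alpha)bp\big]=-\alpha\,b_+^{1+1/\alpha}c^{-1/\alpha}, \tag{3.2}
$$
attained at $p=(b_+/c)^{1/\alpha}$. By (1.2), $b_j\le2f(d_j)(q^\alpha-a^\alpha)$. Hence
$$
G\ge f(t)\Big[h(a,q)-\Lambda\,(q^\alpha-a^\alpha)_+^{1+1/\alpha}\Big]. \tag{3.3}
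$$
Equality holds when
$$
a=0,\qquad p_j=q\,\big(2f(d_j)/c_j\big)^{1/\alpha}, \tag{3.4}
$$
and in that case $G=f(t)q^{1+\alpha}(1-\Lambda)$.

(a) Suppose $\Lambda>1$. Then $G<0$ at the point (3.4) with $q=1$. By continuity, $G<0$ at a nearby point whose coordinates are all positive and rational. At that point, a sufficiently small rational $\Delta\in(0,q/2)$ lowers $P$. Since $P$ is homogeneous in the sizes, we may multiply the sizes and $\Delta$ by a common denominator. This produces an integer transfer, with all groups non-empty, that violates Axiom 3\*.

For (b) and (c) it suffices to prove that $G>0$ whenever $a,q>0$, because $(P_1-P_0)/2$ is the integral of $G$ along the transfer. By homogeneity we may take $q=1$.

(b) Since $R\ge2$,
$$
h(a,1)\ge1+(1+\alpha)\big(a^\alpha-2a+2a^{1+\alpha}\big).
$$
If $a\ge1$, this is positive and the last term in (3.3) vanishes. If $0<a<1$, then $\alpha\le1$ gives $a^\alpha\ge a$ and $1+1/\alpha\ge2$. Thus
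$$
h(a,1)\ge1+(1+\alpha)(2a^2-a)\ge1-2a+2a^2>(1-a)^2\ge(1-a^\alpha)^{1+1/\alpha}.
$$
As $\Lambda\le1$, (3.3) yields $G>0$.

(c) Since $(2+\alpha)R-2>R$, formula (3.2) with $c=R$ and $b=2$ gives
$$
h(a,1)>1+Ra^{1+\alpha}-2(1+\alpha)a\ge1-2\alpha(2/R)^{1/\alpha}\ge\Lambda .
$$
Again (3.3) yields $G>0$. ∎

## 4. A Lower Bound on Alienation and New Indices that Attain It

For an integer $m\ge1$, the *scale* $S_m$ has the $2m+1$ positions $-m,\dots,m$. That is, $t=m$ and $d_j=j$ for $1\le j<m$. Intermediate groups may be empty, so Axiom 3\* holds on every $S_m$ exactly when it holds for all symmetric societies with integer positions. We now show that this requirement can be met, and we determine the least growth of $f$ that meets it.

### 4.1. The lower bound

**Theorem 4.1.** *Let $\theta(\pi,d)=\pi^\alpha f(d)$ with $\alpha>0$ and $f$ convex. If Axiom 3\* holds on every scale $S_m$, then, writing $L=\log_2x$,*
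$$
\log_2\frac{f(x)}{f(1)}\ge\frac\alpha2L^2-\alpha L\log_2L-O(L)\qquad(x\to\infty).
$$
*The implied constant depends only on $\alpha$. In particular, $f$ grows faster than every polynomial.*

Theorem 3.1 forces $f$ to grow quickly either just below $m$ or between $m$ and $2m$. We add up these constraints along an almost geometric sequence of scales, on which both kinds of growth telescope.

*Proof.* Let $1\le n<m$ be integers. On $S_m$ we have $\Lambda\le1$ by Theorem 3.1(a). Keep only the terms $n\le j<m$ in (3.1), and use $f(j)\ge f(n)$ and $c_j\le2f(2m)$. This gives
$$
1\ge2\alpha(m-n)\frac{f(n)}{f(m)}\left(\frac{f(n)}{f(2m)}\right)^{1/\alpha},
$$
or equivalently
$$
\frac{f(2m)}{f(n)}\left(\frac{f(m)}{f(n)}\right)^{\alpha}\ge\big(2\alpha(m-n)\big)^\alpha. \tag{4.1}
$$

Fix positive integers $K$ and $I$. Define an increasing sequence of integers by
$$
n_{iK+\ell}=(K+\ell)\,2^i\qquad(i\ge0,\ 0\le\ell<K).
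$$
It satisfies $n_{\nu+K}=2n_\nu$ and $n_{\nu+1}-n_\nu=2^{\lfloor\nu/K\rfloor}$. The numbers $u_\nu=\log_2(f(n_\nu)/f(1))$ are non-negative and non-decreasing. Applying (4.1) with $n=n_\nu$ and $m=n_{\nu+1}$ gives
$$
(u_{\nu+K+1}-u_\nu)+\alpha(u_{\nu+1}-u_\nu)\ge\alpha\big(\lfloor\nu/K\rfloor+\log_2(2\alpha)\big).
$$
Sum over $0\le\nu<IK$. The first differences on the left add up to at most
$$
\sum_{\nu=IK}^{IK+K}u_\nu\le(K+1)\,u_{(I+1)K},
$$
and the remaining terms on the left add up to at most $\alpha u_{(I+1)K}$. Since $n_{(I+1)K}=K2^{I+1}$, we obtain
$$
\log_2\frac{f(K2^{I+1})}{f(1)}\ge\frac{\alpha K}{K+1+\alpha}\left(\frac{I(I-1)}2+I\log_2(2\alpha)\right). \tag{4.2}
$$

For large $x$, choose $K=\lceil L\rceil$ and $I=\lfloor L-\log_2K\rfloor-1$. Then $K2^{I+1}\le x$, so the left-hand side of (4.2) is at most $\log_2(f(x)/f(1))$. Moreover, $I=L-\log_2L+O(1)$ and $K/(K+1+\alpha)=1-O(1/L)$. The right-hand side of (4.2) is therefore $\frac\alpha2L^2-\alpha L\log_2L+O(L)$. ∎

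### 4.2. Indices of minimal growth

We specify the new alienation function through its elasticity $\eta$. For $\alpha>0$ and $x\ge0$, let
$$
w(x)=\frac{x+3}{\ln(x+3)},\qquad \eta(x)=2+\alpha\log_2\big(4(1+\alpha)w(x)\big),
$$
and define
$$
F_\alpha(0)=0,\qquad F_\alpha(x)=\exp\int_1^x\frac{\eta(z)}z\,dz\quad(x>0).
$$

**Theorem 4.2.** *For every $\alpha>0$, the index $\pi^\alpha F_\alpha(d)$ satisfies Condition H and Axioms 1, 2 and 3. It also satisfies Axiom 3\* on $(d_1,\dots,d_k;t)$ whenever consecutive terms of $d_1,\dots,d_k,t$ differ by at least $1$, and hence on every scale $S_m$. With $L=\log_2x$,*
$$
\log_2F_\alpha(x)=\frac\alpha2L^2-\alpha L\log_2L+O(L)\qquad(x\to\infty).
$$

*Proof.* Write $F=F_\alpha$. The function $w$ is increasing, and $w(x)\ge\sqrt{x+3}>1$ because $\ln y\le\sqrt y$. Thus $\eta$ is increasing and greater than $2$. It follows that $F(x)\le x^2$ on $(0,1]$, so $F$ is continuous at $0$. It also follows that $F(x)/x$ is increasing, and hence so is $F'(x)=\eta(x)F(x)/x$. Therefore $F$ is a convex alienation function, and Theorem 1.1 gives Condition H and Axioms 1 and 2.

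We need two estimates. First, $F(2x)/F(x)\ge2^{\eta(x)}>4$, and the definition of $\eta$ gives
$$
\left(\frac{4F(x)}{F(2x)}\right)^{1/\alpha}\le\frac1{4(1+\alpha)w(x)}. \tag{4.3}
$$
Second, $\eta(x)\ge\alpha\log_2w(x)\ge\frac\alpha2\ln(x+3)$, so
$$
\frac{F(x)}{w(x)}\le\frac{F(x)\ln(x+3)}{x}\le\frac2\alpha F'(x). \tag{4.4}
$$

Take positions as in the statement, and put $d_{k+1}=t$. By (1.2),
$$
c_j\ge F(2d_j)-2F(d_j)\ge F(2d_j)/2 .
$$
By convexity and $d_{j+1}-d_j\ge1$, we also have $F'(d_j)\le F(d_{j+1})-F(d_j)$. Using (4.3) and then (4.4),
$$
\Lambda\le\frac{\alpha}{2(1+\alpha)F(t)}\sum_{j=1}^k\frac{F(d_j)}{w(d_j)}
\le\frac1{(1+\alpha)F(t)}\sum_{j=1}^kF'(d_j)\le\frac1{1+\alpha}.
$$
Moreover, (4.3) at $x=t$ gives $2\alpha(2/R)^{1/\alpha}\le\frac{\alpha}{2(1+\alpha)}$. The two bounds add up to less than $1$, so Theorem 3.1(c) gives Axiom 3\* on these positions. When $k=0$ there is no restriction on $t>0$, and we obtain Axiom 3.

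Finally, $\log_2F(2^L)=\int_0^L\eta(2^v)\,dv$, and $\eta(2^v)=\alpha(v-\log_2v)+O(1)$ for $v\ge1$. Integrating gives the stated growth. ∎

Theorems 4.1 and 4.2 determine the least admissible growth of alienation up to a polynomial factor.

## 5. Comparing Power Indices on Finite Scales

An empirical study usually works with a single scale, and $f(d)=d^r$ is the simplest choice in the CR family. We therefore ask how much identification such an index can carry on $S_m$. Let $A_m(r)$ be the set of $\alpha>0$ for which $\pi^\alpha d^r$ satisfies Axiom 3\* on $S_m$. The quadratic function used by CR turns out to be the critical case.

**Proposition 5.1.** *Fix $r\ge1$.*

*(a) If $r<2$, then $A_m(r)$ is empty for all large $m$.*

*(b) If $r\ge2$, then $A_m(r)=(0,\alpha_m]$ for all large $m$, where, as $m\to\infty$,*
$$
\alpha_m\sim\frac1{\sqrt m}\quad\text{if } r=2,\qquad
\alpha_m\sim\frac{\ln(2^{r-1}-1)}{\ln m}\quad\text{if } r>2 .
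$$

*Proof.* On $S_m$, formula (3.1) reads
$$
\Lambda_m(\alpha)=2\alpha\sum_{j=1}^{m-1}\Big(\frac jm\Big)^r\gamma\Big(\frac jm\Big)^{1/\alpha},
\qquad
\frac1{\gamma(x)}=\frac{(1/x+1)^r+(1/x-1)^r}2-1. \tag{5.1}
$$
The function $\gamma$ is strictly increasing on $(0,1)$. Its limit at $1$ is $\bar\gamma=1/(2^{r-1}-1)$, read as $\infty$ when $r=1$. For every $x_0\in(0,1)$, the terms with $j/m\ge x_0$ give
$$
\Lambda_m(\alpha)\ge2\alpha\,x_0^r\,\gamma(x_0)^{1/\alpha}\big((1-x_0)m-1\big). \tag{5.2}
$$

(a) Here $\bar\gamma>1$, so we can choose $x_0$ with $\gamma(x_0)>1$. The inequality $e^u\ge eu$ gives $\alpha\gamma(x_0)^{1/\alpha}\ge e\ln\gamma(x_0)$. By (5.2), $\Lambda_m(\alpha)\to\infty$ uniformly in $\alpha$, and Theorem 3.1(a) applies.

(b) Here $\gamma<1$ on $(0,1)$. So for $m\ge2$, $\Lambda_m$ increases continuously and strictly from $0$ to $\infty$. Define $\alpha_m$ by $\Lambda_m(\alpha_m)=1$. If $\alpha_m\le1$, parts (a) and (b) of Theorem 3.1 give $A_m(r)=(0,\alpha_m]$. It therefore suffices to prove the two asymptotic formulas.

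If $r=2$, then $\gamma(x)=x^2$. Comparing the sum in (5.1) with an integral,
$$
\frac{2\alpha^2m}{2+3\alpha}-2\alpha\le\Lambda_m(\alpha)\le\frac{2\alpha^2m}{2+3\alpha}.
$$
Thus $\Lambda_m(b/\sqrt m)\to b^2$ for every $b>0$, and so $\alpha_m\sim m^{-1/2}$.

If $r>2$, put $\alpha=b/\ln m$. When $0<b<-\ln\bar\gamma$,
$$
\Lambda_m(\alpha)\le2\alpha m\bar\gamma^{1/\alpha}=2\alpha\,m^{1+(\ln\bar\gamma)/b}\longrightarrow0 .
$$
When $b>-\ln\bar\gamma$, choose $x_0$ with $b>-\ln\gamma(x_0)$. Then (5.2) gives $\Lambda_m(\alpha)\to\infty$. Hence $\alpha_m\ln m\to-\ln\bar\gamma=\ln(2^{r-1}-1)$. ∎

These restrictions already matter on the scales used in surveys. For the ER indices, $\gamma(x)=x/(1-x)$. On five points $\Lambda_2(\alpha)=\alpha$, so $A_2(1)=(0,1]$. For $m\ge3$, the last term of (5.1) alone is at least $\frac43\alpha2^{1/\alpha}\ge\frac43e\ln2>1$. Hence no ER index satisfies Axiom 3\* on a scale $S_m$ with seven or more points.

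For the standard value $\alpha=1$, the table gives $\Lambda$. The axiom holds exactly when the entry is at most $1$.

| Points on the scale | 5 | 7 | 9 | 11 |
|---|---|---|---|---|
| $\theta=\pi d$ | $1$ | $3$ | $17/3$ | $53/6$ |
| $\theta=\pi d^2$ | $1/8$ | $34/81$ | $49/64$ | $708/625$ |

The next two examples can be checked by hand. For $\theta=\pi d^2$ and any distribution symmetric about $0$,
$$
P=\Big(\sum\pi_i\Big)\Big(\sum\pi_i^2y_i^2\Big)+\Big(\sum\pi_i^2\Big)\Big(\sum\pi_iy_i^2\Big).
$$

**Example 5.2.** On the eleven-point scale, the sizes in (3.4) suggest the transfer
$$
(1,64,36,16,4,\mathbf{100},4,16,36,64,1)\ \longrightarrow\ (2,64,36,16,4,\mathbf{98},4,16,36,64,2).
$$
Two centrists adopt the two most extreme positions, and nobody else moves. The index $\pi d^2$ falls from $115{,}006{,}320$ to $114{,}980{,}640$.

**Example 5.3.** In the first example of [2, Section 5], members of the central group move close to the extreme groups, and $\pi d^2$ gives the intuitive ranking. Other moves of this kind are ranked the opposite way. Start with $100$ individuals at each of $-1$, $0$ and $1$, so that $P=12{,}000{,}000$. Move ten individuals from the center to each of $t$ and $-t$, where $t>0$ and $t\ne1$. The index becomes $11{,}320{,}000+592{,}000\,t^2$. It falls for every $t\le1.07$, even when the movers end up beyond the former extremes.

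## 6. Concluding Remarks

Within the family $\pi^\alpha f(d)$, with $\alpha>0$ and $f$ convex, the principle that a shrinking middle class raises polarization in a symmetric society has three different consequences. If the middle class disappears entirely, $f(d)=d^{1+\alpha}$ is enough and no smaller power is. If it may shrink by any amount and positions are integers, $f$ must grow at least like $x^{(\alpha/2+o(1))\log_2x}$, and this rate is attained. If it may shrink by any amount and positions are arbitrary, no $f$ is enough.

A researcher who regards a large central group as a third pole may reject Axiom 3\*. Corollary 2.2 then states by how much the index can fall. A researcher who accepts the axiom can test a given index and scale with Theorem 3.1, use the indices of Theorem 4.2, or give up Condition H and let identification saturate, as in Example 2.4.

Two questions remain open. We have not determined the $O(L)$ term in Theorems 4.1 and 4.2. Also, for $\alpha>1$ there is a gap between the necessary and the sufficient condition of Theorem 3.1 on a given scale, although this gap does not affect the growth rate.
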